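# A Penalty Function Isolating Non-Zeros in Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayram and Bulek introduced a weakly convex penalty for disjoint groups. Its threshold function is a rescaled soft threshold, is well-defined when $\lambda\gamma<1$, and keeps at most one coefficient per group as $\lambda\gamma\to1$. We remove the assumption that the groups are disjoint. We extend the penalty to arbitrary groups, with the same condition $\lambda\gamma<1$ and a threshold function of the same form. For perfect families of groups, which include sliding windows, we determine the inputs whose non-zeros are isolated, and show that no penalty with the same weak convexity and bias isolates more inputs. For windows of length $w$, a peak can suppress a neighbor of any relative size below one. For the pairwise penalties used so far, we show that the best such ratio on long signals is an explicit constant $\kappa_w\le1/2$, asymptotic to $\pi/(2\ln w)$. The new threshold function for sliding windows can be computed to high accuracy in nearly linear time.

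## I. Introduction

Prior knowledge about a sparse signal often includes a minimum distance between its non-zeros. Harmonics in audio, reflectors in a seismic trace and spikes with a refractory period are examples. Such a constraint says that every window of $w$ consecutive samples holds at most one non-zero, so it involves heavily overlapping groups.

Bayram and Bulek [1] promote this behavior by partitioning the samples into disjoint groups $g$ and using the penalty

$$\|x\|_1+\gamma\sum_g\ \sum_{i<j,\ i,j\in g}|x_ix_j|. \tag{1}$$

Their main result [1, Props. 1 and 3] is that (1) is $\gamma$-weakly convex, and that for a weight $\lambda$ with $\lambda\gamma<1$ its threshold function is a soft threshold, with a group-dependent level, divided by $1-\lambda\gamma$. As $\gamma\to1/\lambda$, only the largest coefficient of each group can survive. Two adjacent samples on opposite sides of a group boundary, however, do not interact at all.

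We extend this result to an arbitrary family $\mathcal G$ of groups covering $\{1,\dots,n\}$. Let

$$\Theta=\Bigl\{\theta\in\mathbb R_+^n:\ \sum_{i\in g}\theta_i\le1\ \text{ for all } g\in\mathcal G\Bigr\},\qquad \Omega(x)^2=\min_{\theta\in\Theta}\sum_i\frac{|x_i|^2}{\theta_i}, \tag{2}$$

and define

$$P_\gamma(x)=\|x\|_1+\frac\gamma2\bigl(\Omega(x)^2-\|x\|_2^2\bigr). \tag{3}$$

For disjoint groups, (3) equals (1). The threshold function is

$$T_{\lambda,\gamma}(z)=\arg\min_x C(x|z),\qquad C(x|z)=\tfrac12\|z-x\|_2^2+\lambda P_\gamma(x). \tag{4}$$

It has the following properties.

- For every family of groups, it is well-defined when $\lambda\gamma<1$, and it is a soft threshold divided by $1-\lambda\gamma$ (Props. 1 and 2).
- As $\gamma\to1/\lambda$, it leaves at most one non-zero per group for almost every input, if and only if the family is perfect. For such families the penalty is optimal at each value of $\lambda\gamma$ (Props. 3 and 4).
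- For sliding windows, its isolation ratio (Definition 3) is $\lambda\gamma$, which can be any number below one. Pairwise penalties stop at $\kappa_w\sim\pi/(2\ln w)$ on long signals, and penalties of fixed range stay bounded away from one (Props. 5 and 6).
- For sliding windows, it can be computed to accuracy $\epsilon$ in expected time linear in $n$ up to logarithmic factors, whatever the window length (Prop. 7).

### Related Work

The closest work is Bayram's extension [2] of (1) to overlapping groups, which gives each product $|x_ix_j|$ its own weight. It shows that the threshold function is well-defined under a positive definiteness condition on the weights, and uses a descent method in place of evaluating it. Saunders and Goyal [3] study related pairwise penalties. Prop. 5 determines the best isolation that the penalties of [2] can give for sliding windows.

The ingredients of (3) are known. Norms of the form (2) appear in [4], [5]. Subtracting the energy from a convex envelope is the quadratic envelope construction of [6], [7], and Prop. 4 is an instance of its maximality. The linear description of minimum-distance supports by a totally unimodular system is used in [8] for exact projection, which is a discontinuous map, and in [9] for convex penalties. The dominance condition in Definition 2 is a form of Bilu–Linial stability [10], studied for independent sets in [11]. Our contribution is the extension of the theorem of [1], with the characterization of its isolated outputs, the limits for competing penalties, and the fast realization.

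### Notation and Preliminaries

We write $\operatorname{soft}(s,\tau)=\operatorname{sign}(s)(|s|-\tau)_+$, and use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. Throughout, $\lambda,\gamma>0$ and

$$t=\lambda\gamma,\qquad y=\operatorname{soft}(z,\lambda),\qquad a_i=|y_i|,\qquad \hat x=T_{\lambda,\gamma}(z).$$

The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere, $\mathbf 1_S$ is the indicator of $S$, and $\theta(g)=\sum_{i\in g}\theta_i$. A function $f$ is *$\gamma$-weakly convex* if $f+\frac\gamma2\|\cdot\|_2^2$ is convex.

Two distinct indices are *neighbors* if they share a group, and $N(S)$ is the set of neighbors of elements of $S$. A set is *isolated* if it contains no two neighbors. A vector is isolated if its support is. *Sliding windows* are the groups $\{j,\dots,j+w-1\}\subseteq\{1,\dots,n\}$, where $2\le w\le n$.

### Outline

Section II studies the penalty and its threshold function. Section III gives the limits of pairwise and finite-range penalties. Section IV presents the algorithm, and Section V concludes. The longer proofs are in the appendices.

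## II. A Weakly Convex Penalty for Overlapping Groups

### A. The Penalty on $\mathbb R^3$

Consider the groups $\{1,2\}$ and $\{2,3\}$. Summing the products in (1) over both groups gives $\gamma|x_2|(|x_1|+|x_3|)$. On the positive orthant the Hessian of the resulting cost has the eigenvalue $1-\sqrt2\,t$, so convexity is lost once $t>1/\sqrt2$.

In (2) we may take $\theta_1=\theta_3=1-\theta_2$. This gives $\Omega(x)=|x_2|+\sqrt{x_1^2+x_3^2}$, and

$$P_\gamma(x)=\|x\|_1+\gamma|x_2|\sqrt{x_1^2+x_3^2}.$$

The two penalties agree when $x_1=0$ or $x_3=0$. The second one keeps the cost convex up to $t=1$.

### B. The Penalty and the Threshold Function on $\mathbb R^n$

**Proposition 1.** *For any family of groups, the following hold.*

*(a) $P_\gamma(x)\ge\|x\|_1$, with equality if and only if $x$ is isolated.*

*(b) If the groups are disjoint, $P_\gamma$ equals (1).*

*(c) $P_\gamma$ is $\gamma$-weakly convex. If $t<1$, then $T_{\lambda,\gamma}$ is well-defined and $(1-t)^{-1}$-Lipschitz.*

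*Proof.* The minimum in (2) is finite, and it is attained by lower semicontinuity. Since $\theta_i\le1$, we have $\Omega(x)\ge\|x\|_2$. Equality requires $\theta_i=1$ on the support of $x$, which is feasible exactly when $x$ is isolated. For disjoint groups, Cauchy–Schwarz gives $\Omega(x)^2=\sum_g\|x_g\|_1^2$, and (b) follows by expanding the squares.

The function $x_i^2/\theta_i$ is jointly convex, so the partial minimum $\Omega^2$ is convex. Hence $P_\gamma$ is $\gamma$-weakly convex, and $F=\frac12\|\cdot\|_2^2+\lambda P_\gamma$ is $(1-t)$-strongly convex. Finally, $T_{\lambda,\gamma}=(\partial F)^{-1}$. ∎

In the rest of this section, $t<1$ unless stated otherwise. Define

$$\phi(s)=\frac{s}{t+(1-t)s},\qquad J(\theta)=\sum_ia_i^2\,\phi(\theta_i),\qquad J^*=\max_{\theta\in\Theta}J(\theta). \tag{5}$$

The function $\phi$ is increasing and concave on $[0,1]$, with $\phi(0)=0$, $\phi(1)=1$, $\phi'(0)=1/t$ and $\phi'(1)=t$.

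**Lemma 1.** *The minimum of $C(\cdot|z)$ is $\frac12\|z\|_2^2-\frac12J^*$. For $\theta\in\Theta$, the vector $x(\theta)$ with components $\phi(\theta_i)y_i$ satisfies*

$$(1-t)\,\|x(\theta)-\hat x\|_2^2\le J^*-J(\theta). \tag{6}$$

*In particular, $\hat x=x(\theta)$ for every maximizer $\theta$ of $J$.*

*Proof.* Since $1+t(1/s-1)=1/\phi(s)$,

$$C(x|z)=\min_{\theta\in\Theta}\sum_i\Bigl(\tfrac12z_i^2-z_ix_i+\lambda|x_i|+\frac{x_i^2}{2\phi(\theta_i)}\Bigr).$$

For fixed $\theta$, the sum is minimized by $x(\theta)$, with value $\frac12\|z\|_2^2-\frac12J(\theta)$. This gives the first claim, as well as $C(x(\theta)|z)-C(\hat x|z)\le\frac12(J^*-J(\theta))$. Strong convexity yields (6). ∎

We can now describe the threshold function.

**Proposition 2.** *For any family of groups and any $z$, there are numbers $\mu_g\ge0$ such that, with $r_i=\bigl(\sum_{g\ni i}\mu_g\bigr)^{1/2}$,*

$$\sum_{i\in g}\Bigl(\frac{a_i}{r_i}-1\Bigr)_+\le\frac{1-t}{t}\quad\text{for every } g,\ \text{ with equality if }\mu_g>0. \tag{7}$$

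*For any such numbers,*

$$\hat x_i=(1-\lambda\gamma)^{-1}\operatorname{soft}(z_i,\ \lambda+r_i). \tag{8}$$

*Proof.* Put $\eta_i=t+(1-t)\theta_i$, so that $\phi'(\theta_i)=t/\eta_i^2$. Write the multiplier of the constraint $\theta(g)\le1$ as $\mu_g/t$. By the Karush–Kuhn–Tucker conditions, $\theta\in\Theta$ maximizes $J$ if and only if, for some $\mu\ge0$, we have $\mu_g(1-\theta(g))=0$ for all $g$ and

$$ta_i/\eta_i\le r_i,\quad\text{with equality if }\theta_i>0.$$

There is a maximizer with $\theta_i=0$ whenever $a_i=0$. For such $\theta$, the last condition is equivalent to

$$\theta_i=\frac{t}{1-t}\Bigl(\frac{a_i}{r_i}-1\Bigr)_+ .$$

The remaining conditions then become (7). Conversely, if $\mu$ satisfies (7), this formula defines a maximizer. Substituting it gives $\phi(\theta_i)a_i=(a_i-r_i)_+/(1-t)$, and (8) follows from Lemma 1. ∎

If the groups are disjoint, $r_i$ is a constant $r$ on each group. Suppose $z_1,\dots,z_k$ are the survivors of a group, with $k\ge1$. Then (7) gives

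$$\lambda+r=\frac{\lambda(1-t)+t\sum_{m=1}^k|z_m|}{1+(k-1)t}.$$

This is the threshold $h(k)$ of [1, Prop. 3]. Thus Prop. 2 contains that result, and shows that under overlap the groups containing a sample contribute to its threshold in quadrature.

### C. The Role of the Parameters

The parameter $\lambda$ sets the deadzone. We show next that $t$ sets the contrast needed for isolation.

**Definition 1.** The family $\mathcal G$ is *perfect* if $\Theta$ is the convex hull of the indicators of isolated sets.

Any family of intervals is perfect, since its incidence matrix is totally unimodular. So are the rows and columns of an array, and the maximal cliques of a perfect graph [12].

**Definition 2.** Let $0<\rho\le1$. An isolated set $S$ is *$\rho$-dominant* for $z$ if

$$\|a_U\|_2\le\rho\,\|a_{S\cap N(U)}\|_2 \tag{9}$$

for every isolated $U\subseteq N(S)$. It is *fully $\rho$-dominant* if (9) holds for every isolated $U$ disjoint from $S$. In the latter case $a$ vanishes outside $S\cup N(S)$.

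**Proposition 3.** *Suppose $\mathcal G$ is perfect.*

*(a) If $S$ is $t$-dominant, then $\hat x=y$ on $S$ and $\hat x=0$ on $N(S)$, whatever the other samples are.*

*(b) $\hat x$ is isolated if and only if some set $S$ is fully $t$-dominant. In that case $\hat x=y_S$.*

*(c) Suppose a unique isolated subset $S$ of the support of $a$ maximizes $\|a_S\|_2$, as happens for almost every $z$. Then $\hat x=y_S$ for all $\gamma$ sufficiently close to $1/\lambda$.*

*If $\mathcal G$ is not perfect, there is a non-empty open set of inputs for which $\hat x$ is not isolated for any $\gamma\in(0,1/\lambda)$.*

*Proof.* See Appendix A. ∎

The vector $y_S$ in (c) minimizes $\frac12\|z-x\|_2^2+\lambda\|x\|_1$ over all isolated $x$. Part (a) is local. For sliding windows, let $\alpha_-$ and $\alpha_+$ be the largest values of $a_j$ among the neighbors to the left and to the right of $i$. If $\alpha_-^2+\alpha_+^2\le t^2a_i^2$, then all neighbors of $i$ are set to zero and $z_i$ is shrunk only by $\lambda$.

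The next result shows that no other penalty does better.

**Proposition 4.** *Suppose $\mathcal G$ is perfect and $t\le1$. Let $R:\mathbb R^n\to\mathbb R$ be $t$-weakly convex and equal to $\lambda\|\cdot\|_1$ on isolated vectors. Then $R\le\lambda P_\gamma$. If $t<1$ and an isolated vector minimizes $\frac12\|z-x\|_2^2+R(x)$, then this vector is $T_{\lambda,\gamma}(z)$.*

*Proof.* Let $\theta$ attain the minimum in (2) for $x$. Choose a random isolated set $A$ with $\mathbb E\mathbf 1_A=\theta$. Put $X_i=x_i/\theta_i$ for $i\in A$, and $X_i=0$ otherwise. Then $X$ is isolated and $\mathbb EX=x$. By Jensen's inequality,

$$R(x)+\tfrac t2\|x\|_2^2\le\mathbb E\bigl[\lambda\|X\|_1+\tfrac t2\|X\|_2^2\bigr]=\lambda\|x\|_1+\tfrac t2\Omega(x)^2 .$$

Thus $R\le\lambda P_\gamma$, with equality on isolated vectors. The last claim follows. ∎

The Lipschitz constant is also optimal, even among maps that do not come from a penalty. On two neighbors, with the other samples zero, take the inputs $(\lambda+1,\lambda+t)$ and $(\lambda+t,\lambda+1)$. They are at distance $\sqrt2(1-t)$, and the outputs required by Prop. 3(b) are at distance $\sqrt2$.

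### D. Extensions to $\mathbb C^n$, Sub-Groups and Frames

The arguments above remain valid if each $x_i$ lies in a Euclidean space, $|x_i|$ is its norm, and soft thresholding shrinks that norm. This covers complex signals and extends the hybrid penalty of [1, Sec. II-E] to overlapping super-groups.

If $\Phi$ is the analysis operator of a Parseval frame, then $\|\Phi x\|_2=\|x\|_2$. By Prop. 1(c), the denoising cost $\frac12\|z-x\|_2^2+\lambda P_\gamma(\Phi x)$ is therefore convex for $\lambda\gamma\le1$ and any groups. This extends [1, Prop. 8].

## III. Limits of Other Penalties for Sliding Windows

In this section the groups are sliding windows of length $w$.

**Definition 3.** A penalty $R:\mathbb R^n\to\mathbb R$ is *admissible* if it is $1$-weakly convex and equals $\lambda\|\cdot\|_1$ on isolated vectors. Its *isolation ratio* $\rho(R)$ is the supremum of those $\rho\in(0,1]$ for which $y_S$ minimizes $\frac12\|z-x\|_2^2+R(x)$ whenever $S$ is fully $\rho$-dominant for $z$. It is zero if there is no such $\rho$.

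Admissibility says that the cost is convex, and that isolated signals suffer no bias beyond that of soft thresholding. By Prop. 3(b), $\rho(\lambda P_\gamma)=\lambda\gamma$ for every $n$ and $w$.

### A. Pairwise Penalties

With the weight $\lambda$ absorbed into $W$, the penalties of [2] are

$$R_W(x)=\lambda\|x\|_1+\sum_{i<j}W_{ij}|x_ix_j|, \tag{10}$$

where $W$ is symmetric and non-negative with zero diagonal. They include the sum of (1) over all shifts of the partition. Let

$$u_k=4^{-k}\binom{2k}{k},\qquad \kappa_w=\Bigl(\sum_{k=0}^{w-1}u_{\min(k,\,w-1-k)}^2\Bigr)^{-1}. \tag{11}$$

For $w=2,3,4$ this equals $1/2$, $4/9$, $2/5$. For the group sizes used in [1], $\kappa_8\approx0.336$ and $\kappa_{16}\approx0.291$. The partial sums of $u_k^2$ are the classical Landau constants, and $u_k^2=1/(\pi k)+O(k^{-2})$ gives

$$1/\kappa_w=\tfrac2\pi\ln w+O(1).$$

The same asymptotics occur for the margin of half-intervals in [13].

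**Proposition 5.** *$R_W$ is admissible if and only if $W_{ij}=0$ for $|i-j|\ge w$ and $I+W\succeq0$. In that case*

$$\rho(R_W)=\min_{0<|i-j|<w}W_{ij}\ \le\ \frac{n}{n-w+1}\,\kappa_w .$$

*For every $n$, some admissible $R_W$ has $\rho(R_W)=\kappa_w$.*

*Proof.* See Appendix B. ∎

So on long signals no choice of weights lets every peak remove a neighbor of more than half its size, measured after soft thresholding. The attainable ratio tends to zero as the window grows. Appendix B also shows that small weights outside the window do not remove this obstruction.

### B. Penalties of Finite Range

A penalty has *range $L$* if it is a sum of arbitrary functions, each depending on at most $L$ consecutive samples. The penalty $P_\gamma$ couples distant samples through (2). The following result shows that such coupling is necessary, and determines how much is needed.

**Proposition 6.** *Let $L\ge w$, $k=\lceil L/(2(w-1))\rceil$ and $n>2k(w-1)$. Every admissible penalty of range $L$ satisfies*

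$$\rho(R)\le1-\frac1{8k^2}.$$

*Some admissible penalty of range $L$ satisfies*

$$\rho(R)\ge1-\frac{\pi^2}{2}\Bigl(\frac{w-1}{L+1}\Bigr)^2 .$$

*Proof.* See Appendix C. ∎

Thus, on long signals, the range needed for a ratio $\rho$ close to one is of order $w/\sqrt{1-\rho}$.

## IV. Realization of the Threshold Function

By Lemma 1, it suffices to maximize the separable concave function $J$ over $\Theta$. We do this by successive piecewise linear approximation, in the tradition of [14], with geometrically spaced nodes.

**Algorithm 1: Realization of $T_{\lambda,\gamma}$ to accuracy $\epsilon\in(0,1)$**

1. Set $y\leftarrow\operatorname{soft}(z,\lambda)$. If $y=0$, return $0$.
2. Set $b_i\leftarrow|y_i|^2/\|y\|_2^2$, $\ K\leftarrow\bigl\lceil\log_2\frac{7}{t(1-t)\epsilon^2}\bigr\rceil$, $\ \delta\leftarrow2^{-K}$, $\ \theta\leftarrow0$.
3. Repeat $K$ times:
   - For each $i$, let $\tilde f_i$ be the piecewise linear interpolant of $b_i\phi$ at those of the points $0$, $1$, $\theta_i$, $\theta_i\pm2^j\delta$ $(0\le j\le K)$ that lie in $[0,1]$.
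   - Obtain $f_i$ by rounding the slopes of $\tilde f_i$ down to multiples of $\delta/n$, keeping $f_i(0)=0$.
   - Maximize $\sum_if_i$ over $\Theta$. Round the maximizer down to multiples of $\delta$ to obtain the new $\theta$.
4. Return $x_i=\phi(\theta_i)y_i$.

Arithmetic on the input, including rounding, is counted at unit cost. We use two results on exact minimum-cost flow with $E$ arcs and integer data bounded by $M$. It can be solved deterministically in time $E^{1+o(1)}\log^2M$ [15, Thm. 1.1]. On planar graphs it can be solved in expected time $E(\log E+\log M)^{O(1)}$ [16, Thm. 1].

**Proposition 7.** *For any family of groups and $t<1$, Algorithm 1 solves $K$ linear programs and returns $x$ with $\|x-\hat x\|_2\le\epsilon\|y\|_2$. If the groups are intervals given by their endpoints, it can be implemented in deterministic time $O(|\mathcal G|)+n^{1+o(1)}K^{O(1)}$. For sliding windows it can be implemented in expected time $n(K+\log n)^{O(1)}$, uniformly in $w$.*

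*Proof.* See Appendix D. ∎

## V. Conclusion

The penalty of [1] extends to arbitrarily overlapping groups with the same weak convexity constant and the same form of threshold function. For perfect families it also keeps its isolating behavior, and is optimal in this respect. For sliding windows this raises the attainable isolation ratio from $\kappa_w\le1/2$ to any number below one.

Two limitations remain. The procedures of [1] are exact for disjoint groups, whereas Algorithm 1 is approximate, with a cost polylogarithmic in $1/\epsilon$. Also, for families that are not perfect, Props. 1 and 2 hold but isolation fails for some inputs.

## Appendix A: Proof of Prop. 3

(a) Let $\theta$ maximize $J$. Define $\theta'$ to be $1$ on $S$, $0$ on $N(S)$, and equal to $\theta$ elsewhere. A group that meets $S$ consists of one element of $S$ and elements of $N(S)$, so $\theta'\in\Theta$. Concavity gives $1-\phi(s)\ge t(1-s)$ and $\phi(s)\le s/t$. Hence

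$$J(\theta')-J(\theta)\ge t\sum_{i\in S}a_i^2(1-\theta_i)-\frac1t\sum_{j\in N(S)}a_j^2\theta_j .$$

The right side is affine in $\theta$. At $\theta=\mathbf 1_A$ with $A$ isolated, it equals $t\|a_{S\setminus A}\|_2^2-t^{-1}\|a_U\|_2^2$, where $U=A\cap N(S)$. This is non-negative by (9), because $S\cap N(U)\subseteq S\setminus A$. Since $\mathcal G$ is perfect, the right side is non-negative on all of $\Theta$. So $\theta'$ is also a maximizer, and Lemma 1 gives the claim.

(b) If $S$ is fully $t$-dominant, part (a) and Lemma 1 give $\hat x=y_S$.

For the converse, note that any isolated $x$ with support $S$ satisfies

$$C(x|z)=\tfrac12\|z-x\|_2^2+\lambda\|x\|_1\ge\tfrac12\|z\|_2^2-\tfrac12\|a_S\|_2^2 . \tag{12}$$

So if $\hat x$ is isolated with support $S$, then $J(\mathbf 1_S)\ge J^*$, and $\mathbf 1_S$ maximizes $J$. Let $U$ be isolated and disjoint from $S$. Then $S'=(S\setminus N(U))\cup U$ is isolated. The derivative of $J$ at $\mathbf 1_S$ in the direction $\mathbf 1_{S'}-\mathbf 1_S$ is

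$$t^{-1}\|a_U\|_2^2-t\|a_{S\cap N(U)}\|_2^2 .$$

It cannot be positive, which is (9) with $\rho=t$.

(c) Let $U$ be a non-empty isolated subset of the support of $a$, disjoint from $S$. Comparing $S$ with $S'$ above gives $\|a_U\|_2<\|a_{S\cap N(U)}\|_2$. There are finitely many such $U$, and indices with $a_j=0$ add nothing to the left side of (9). So $S$ is fully $t$-dominant for $t$ near one, and (b) applies. A tie between two distinct subsets of the support is a non-trivial polynomial equation in $a$, so ties occur on a null set of inputs.

Finally, suppose $\mathcal G$ is not perfect. By separation, there are $\theta^0\in\Theta$ and $c\in\mathbb R^n$ with $\langle c,\theta^0\rangle>\max_S\langle c,\mathbf 1_S\rangle$, where $S$ ranges over isolated sets. Subsets of isolated sets are isolated, so we may replace $c$ by its positive part. The set of $z$ with $\sum_ia_i^2\theta_i^0>\max_S\|a_S\|_2^2$ is therefore open and non-empty. Since $\phi(s)\ge s$, on this set $J^*>\max_S\|a_S\|_2^2$ for every $t\in(0,1)$. By (12) and Lemma 1, $\hat x$ is not isolated. ∎

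## Appendix B: Proof of Prop. 5

For a finitely supported real sequence $\psi$, let $c_\ell(\psi)=\sum_k\psi_k\psi_{k+\ell}$.

**Lemma 2.** *Over unit vectors $\psi=(\psi_0,\dots,\psi_{w-1})$, the maximum of $\min_{1\le\ell<w}c_\ell(\psi)$ is $\kappa_w$.*

*Proof.* The $u_k$ are positive and decreasing. They are the coefficients of $(1-s)^{-1/2}$, so

$$\sum_{k=0}^ru_ku_{r-k}=1\qquad(r\ge0). \tag{13}$$

Put $m=\lfloor(w-1)/2\rfloor$ and $\chi_k=u_{\min(k,w-1-k)}$ for $0\le k<w$. Then $\|\chi\|_2^2=1/\kappa_w$. Also $\chi_k=\chi_{w-1-k}$ and $\chi_k\ge u_k$, with equality for $k\le m$. Therefore

$$c_{w-1-r}(\chi)=\sum_{k=0}^r\chi_k\chi_{r-k}\ge1\qquad(0\le r<w),$$

with equality for $r\le m$. So $\chi/\|\chi\|_2$ attains $\kappa_w$.

For the upper bound we build a non-negative matrix having $\chi$ as an eigenvector. Let $v_j=u_j$ for $0\le j\le m$, except that $v_m=u_m/2$ if $w$ is odd. Let $v_{m+1}=0$. Define

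$$\beta_j=\sum_{q=0}^{m-j}u_q\,(v_{j+q}-v_{j+q+1})\ge0\qquad(0\le j\le m),$$

and $\beta_j=0$ for $j>m$. By (13) and telescoping,

$$\sum_{p=0}^{m-j}\beta_{j+p}\,u_p=v_j\qquad(0\le j\le m). \tag{14}$$

Let $H$ be the symmetric matrix with entries $H_{jk}=\beta_{w-1-|j-k|}$ for $0\le j,k<w$. Its diagonal is zero. Fix $j\le m$. The terms of $(H\chi)_j$ with $k>j$ add up to $v_j$, by (14) with $p=w-1-k$. A term with $k<j$ can be non-zero only if $w$ is odd, $j=m$ and $k=0$, and then it equals $\beta_m=u_m/2$. So $(H\chi)_j=\chi_j$ for $j\le m$. By symmetry, $H\chi=\chi$.

Since $H$ is non-negative and $\chi$ is positive, the largest eigenvalue of $H$ is $1$. For a unit vector $\psi$, this gives

$$2\sum_{r=0}^m\beta_r\,c_{w-1-r}(\psi)=\psi^TH\psi\le1 .$$

Evaluating the same quadratic form at $\chi$ gives $2\sum_r\beta_r=\|\chi\|_2^2=1/\kappa_w$. Hence some $c_{w-1-r}(\psi)$ with $r\le m$ is at most $\kappa_w$. ∎

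*Admissibility.* The equality $R_W=\lambda\|\cdot\|_1$ on isolated vectors means that $W$ vanishes on non-neighbors. Convexity on the positive orthant requires $I+W\succeq0$. Conversely, if $I+W\succeq0$, its quadratic form is convex, and it is non-decreasing in each variable on $\mathbb R_+^n$. Its composition with $x\mapsto|x|$ is then convex.

*The ratio.* For an isolated set $S$, the optimality conditions show that $y_S$ minimizes the cost if and only if

$$a_j\le\sum_{i\in S}W_{ij}a_i\quad\text{for all }j\notin S. \tag{15}$$

For neighbors $i,j$, take $S=\{i\}$ and the input with $a_i=1$, $a_j=\rho$ and all other samples zero. Then (15) requires $\rho\le W_{ij}$. Conversely, if $W_{ij}\ge\rho$ for all neighbors, then (9) with $U=\{j\}$ implies (15). This proves the formula for $\rho(R_W)$.

*The bound.* Let $M=I+W$ and $d_\ell=\frac1n\sum_{i=1}^{n-\ell}M_{i,i+\ell}$. Then $d_0=1$, $d_\ell=0$ for $\ell\ge w$, and

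$$d_\ell\ge\frac{n-w+1}{n}\,\rho(R_W)\qquad(1\le\ell<w).$$

The polynomial $D(\omega)=1+2\sum_{\ell\ge1}d_\ell\cos\ell\omega$ equals $\frac1n\xi^*M\xi$, where $\xi_k=e^{\mathrm ik\omega}$, so it is non-negative. By the Fejér–Riesz theorem, $d_\ell=c_\ell(\psi)$ for a real unit vector $\psi$ of length $w$. Lemma 2 gives the bound.

*Attainment.* Take $M_{ij}=\kappa_w\,c_{|i-j|}(\chi)$. This is the Gram matrix of the shifts of $\chi/\|\chi\|_2$. It has all the required properties, and its smallest entry on neighbors is $\kappa_w$. ∎

*Remark.* Suppose $I+W\succeq0$, $W_{ij}\ge\rho$ on neighbors, and $0\le W_{ij}\le\sigma$ elsewhere. Then $D$ is still non-negative with mean one, and

$$\sum_{k=1}^{w-1}\frac{d_{w-k}-d_{w-1+k}}{2k-1}=\frac1\pi\int_{-\pi}^{\pi}D(\omega)\sin\bigl((w-\tfrac12)\omega\bigr)\sum_{k=1}^{w-1}\frac{\sin\bigl((k-\frac12)\omega\bigr)}{2k-1}\,d\omega .$$

The inner sums are partial Fourier sums of a square wave, so they are uniformly bounded. It follows that $\frac{n-w+1}{n}\rho\le\sigma+O(1/\log w)$.

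## Appendix C: Proof of Prop. 6

*Upper bound.* Put $Q=R-\lambda\|\cdot\|_1$. Consider $2k+1$ samples spaced $w-1$ apart, and call them sites $0,\dots,2k$. Two sites are neighbors exactly when they are consecutive. For $s>0$, let $x^{p,q}$ equal $1$ on the odd sites in $[p,q]$, $s$ on the even sites in $[p,q]$, and zero elsewhere. No term of $Q$ depends on both site $0$ and site $2k$. Therefore

$$Q(x^{0,2k-1})+Q(x^{1,2k})=Q(x^{0,2k})+Q(x^{1,2k-1}). \tag{16}$$

Let $x_o$ and $x_e$ be the parts of such a vector on the odd and the even sites. Using $\theta=\tau$ on the odd sites and $\theta=1-\tau$ on the even sites, and optimizing over $\tau$, gives $\Omega(x)\le\|x_o\|_2+\|x_e\|_2$. Prop. 4 with $t=1$ then yields $Q(x)\le\|x_o\|_2\|x_e\|_2$. So the right side of (16) is at most

$$s\bigl(\sqrt{k(k+1)}+\sqrt{k(k-1)}\bigr).$$

Now let $\rho$ have the property in Definition 3. Take $z$ equal to $\lambda+1$ on the odd sites of $[0,2k-1]$, $\lambda+\rho$ on its even sites, and zero elsewhere. Matching each even site to the next odd site shows that the set $S$ of odd sites is fully $\rho$-dominant. Hence the cost of $x^{0,2k-1}$ is at least that of $y_S$, which reads

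$$Q(x^{0,2k-1})\ge k\bigl(\rho s-\tfrac12s^2\bigr).$$

The same holds for $x^{1,2k}$. Insert these bounds in (16), divide by $2ks$ and let $s\to0$. We obtain

$$\rho\le\tfrac12\bigl(\sqrt{1+1/k}+\sqrt{1-1/k}\bigr)\le1-\frac1{8k^2}.$$

*Construction.* We first show that $\Omega^2$ is an upper envelope of pairwise forms. Let $\omega_{gi}\ge0$ satisfy $\sum_{g\ni i}\omega_{gi}=1$ for every $i$, and put

$$q_\omega(x)=\sum_g\Bigl(\sum_{i\in g}\sqrt{\omega_{gi}}\,|x_i|\Bigr)^2=\sum_{i,j}M_{ij}|x_ix_j| .$$

Here $M$ is non-negative, has unit diagonal, and vanishes on non-neighbors. For $\theta\in\Theta$, Cauchy–Schwarz bounds the term of $g$ by $\sum_{i\in g}\omega_{gi}x_i^2/\theta_i$. Hence $q_\omega\le\Omega^2$.

Fix $x$ with no zero component. The minimizer $\theta$ in (2) is positive. It has multipliers $\nu_g\ge0$ with $x_i^2/\theta_i^2=\sum_{g\ni i}\nu_g$ and $\nu_g(1-\theta(g))=0$. For $\omega_{gi}=\nu_g\theta_i^2/x_i^2$ we get

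$$q_\omega(x)=\sum_g\nu_g\theta(g)^2=\sum_g\nu_g\theta(g)=\Omega(x)^2 .$$

We now localize with a partition of unity, as in the IMS formula of spectral theory. Let $\psi$ be the unit vector with $\psi_j$ proportional to $\sin\frac{\pi j}{L+1}$ for $1\le j\le L$, and zero elsewhere. Let $x^{(p)}$ have components $\psi_{i-p}x_i$, and define

$$R(x)=\lambda\|x\|_1+\frac12\sum_{p\in\mathbb Z}\Omega\bigl(x^{(p)}\bigr)^2-\frac12\|x\|_2^2 .$$

This penalty has range $L$. It is admissible because $\sum_p\|x^{(p)}\|_2^2=\|x\|_2^2$.

Let $\rho_0=\min_{1\le\ell<w}c_\ell(\psi)$, which lies in $(0,1)$. With $\omega$ chosen for $x$ as above,

$$\sum_p\Omega\bigl(x^{(p)}\bigr)^2\ge\sum_{i,j}M_{ij}\,c_{|i-j|}(\psi)\,|x_ix_j|\ge\|x\|_2^2+\rho_0\bigl(\Omega(x)^2-\|x\|_2^2\bigr).$$

By continuity, $R\ge\lambda P_{\rho_0/\lambda}$ everywhere, with equality on isolated vectors. Prop. 3(b) then gives $\rho(R)\ge\rho_0$.

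Finally, $c_1(\psi)=\cos\frac\pi{L+1}$, and $2(1-c_\ell(\psi))$ is the squared distance from $\psi$ to its shift by $\ell$. The triangle inequality gives

$$1-c_\ell(\psi)\le\ell^2\bigl(1-c_1(\psi)\bigr)\le\frac{\pi^2\ell^2}{2(L+1)^2}.$$

This is the claimed bound on $\rho_0$. ∎

## Appendix D: Proof of Prop. 7

*Accuracy.* Let $G=J/\|y\|_2^2=\sum_ib_i\phi(\theta_i)$, with maximizer $\theta^*$. The functions $\tilde f_i$ and $f_i$ are concave, and

$$\tilde f_i-\delta/n\le f_i\le\tilde f_i\le b_i\phi .$$

Let $\theta$ be the current iterate and $\bar\theta=(\theta+\theta^*)/2\in\Theta$. We claim that

$$\tilde f_i(\bar\theta_i)\ge b_i\Bigl(\frac{\phi(\theta_i)+\phi(\theta_i^*)}{2}-\frac\delta t\Bigr). \tag{17}$$

If $|\theta_i^*-\theta_i|<\delta$, this holds because $\tilde f_i$ and $b_i\phi$ are $(b_i/t)$-Lipschitz and agree at $\theta_i$. Otherwise there is an interpolation node between $\bar\theta_i$ and $\theta_i^*$. At this node and at $\theta_i$, the function $\tilde f_i$ lies on or above the chord of $b_i\phi$ from $\theta_i$ to $\theta_i^*$. By concavity the same holds at $\bar\theta_i$, which proves (17).

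Rounding the maximizer down keeps it in $\Theta$ and lowers $G$ by at most $\delta/t$. So the next iterate $\theta^+$ satisfies

$$G(\theta^+)\ge\sum_if_i(\bar\theta_i)-\frac\delta t\ge\frac{G(\theta)+G(\theta^*)}2-\frac{3\delta}t .$$

The initial gap $G(\theta^*)-G(0)$ is at most one. After $K$ steps the gap is at most $\delta+6\delta/t\le(1-t)\epsilon^2$. The error bound follows from (6).

*Intervals.* Discard the intervals contained in others, and sort the remaining $m\le n$ intervals as $g_1,\dots,g_m$. This takes linear time. Each index $i$ lies in a consecutive run $g_{p(i)},\dots,g_{q(i)}$.

Build a network on the nodes $0,\dots,m$. It has an arc $j-1\to j$ of capacity one and cost zero for each $j$, and an arc $p(i)-1\to q(i)$ carrying $\theta_i$ for each $i$. Send one unit of flow from $0$ to $m$. The cut between $j-1$ and $j$ is crossed by the zero-cost arc $j-1\to j$ and by the arcs of the indices in $g_j$. So feasible flows correspond exactly to points of $\Theta$.

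Replace the arc of $i$ by $O(K)$ parallel arcs, one for each linear piece of $f_i$. The capacity is the length of the piece and the cost is minus its slope. Since $f_i$ is concave, a minimum-cost flow maximizes $\sum_if_i$.

Multiplying flows by $1/\delta$ and costs by $n/\delta$ gives integer data bounded by $n/(t\delta)\le n4^K$. There are $K$ such problems, each with $O(nK)$ arcs, so [15] gives the deterministic bound.

*Sliding windows.* Use instead the list $g_j=[j-w+1,j]\cap[1,n]$ for $1\le j\le n+w-1$. The truncated windows do not change $\Theta$. Every arc now has the form $j\to j+1$ or $j\to j+w$.

Place node $j$ in the plane at radius $j+1$ and angle $2\pi j/w$. The arcs of the first kind follow a spiral. Those of the second kind are radial segments between its successive turns. So the network is planar, and it remains planar after parallel arcs are added and subdivided. The expected time bound follows from [16]. ∎
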